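\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\title{Almost-Linear Quantum Lower Bounds for Tolerant\\ Graph Isomorphism Testing with a Small Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\quad}{\hfill\rule{2mm}{2mm}\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Fischer, Matsliah, and de Wolf showed that roughly $n^{1/3}$ quantum queries suffice to test whether an unknown dense graph on $n$ vertices is isomorphic to a known one. We study how far this speed-up extends to testers that must also accept graphs that are only close to the known graph.

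Our main result is that if the two distance thresholds differ by a small $\epsilon$, then $\Omega(n^{1-O(\epsilon^{2/5})})$ quantum queries are needed for some known graph and some choice of thresholds. The exponent tends to $1$ as the constant $\epsilon$ decreases, and the bound is $\Omega(n)$ once $\epsilon\le(\log n)^{-5/2}$. Classically, $O(n\log n/\epsilon^2)$ queries suffice. In contrast, the distance between two distributions on $n$ elements can be estimated to any constant accuracy with $O(\sqrt n)$ quantum queries.

The method also applies to a problem without tolerance: for every $\delta>0$ there is an $\epsilon>0$ such that $\epsilon$-testing whether the unknown graph is isomorphic to a subgraph of the known one needs $\Omega(n^{1-\delta})$ quantum queries. On the positive side, with one graph known, $\sqrt n\cdot\poly(\log n,1/\epsilon)$ quantum queries distinguish distance at most $c\epsilon^2/\log n$ from distance at least $\epsilon$, for a small constant $c$.
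\end{abstract}

\section{Introduction}

A property tester reads a small part of a large object, and decides whether the object has some property or is far from having it. Quantum testers were introduced by Buhrman et al.~\cite{BFNR}. Chakraborty, Fischer, Matsliah, and de Wolf~\cite{CFMW} gave a fast quantum tester for distributions and used it to speed up the testing of graph isomorphism.

A \emph{tolerant} tester~\cite{PRR} must also accept objects that are close to having the property. Tolerance is needed whenever the data is noisy, and it is essentially the same as estimating distance. For distributions, quantum queries help a great deal here. Bravyi, Harrow, and Hassidim~\cite{BHH} estimate the $L_1$-distance between two distributions on $n$ elements, to any constant accuracy, with $O(\sqrt n)$ queries. One may therefore hope that the isomorphism tester of~\cite{CFMW} can be made tolerant at a cost of about $\sqrt n$ queries.

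In this paper we show that this is possible when the ratio between the two thresholds is large enough, and that in general no exponent below $1$ suffices.

\subsection{Tolerant Graph Isomorphism Testing}

We work in the dense-graph model, where a query reads one entry of an adjacency matrix. For graphs $G$ and $H$ on $n$ vertices, let $d(G,H)$ be the smallest fraction of the $n^2$ entries of $G$ that must be changed to make it isomorphic to $H$. An \emph{$(\epsilon_1,\epsilon_2)$-tester} distinguishes $d(G,H)\le\epsilon_1$ from $d(G,H)\ge\epsilon_2$, with success probability at least $2/3$. For $\epsilon_1=0$ and constant $\epsilon_2$, the following bounds have been published.
\begin{itemize}
\item \textbf{known-unknown case.} Here $H$ is given and only $G$ has to be queried. The query complexity is $\widetilde\Theta(\sqrt n)$ classically~\cite{FM} and $\widetilde\Theta(n^{1/3})$ quantumly~\cite{CFMW}.
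\item \textbf{unknown-unknown case.} Here both graphs have to be queried. The quantum upper bound $\widetilde O(n^{7/6})$ of~\cite{CFMW} was improved to $O(n\log n)$ by Harrow, Lin, and Montanaro~\cite{HLM}. Onak and Sun~\cite{OS} then gave a classical tester with $n^{1+o(1)}$ queries.
\end{itemize}

The classical tolerant problem was studied by Chakraborty, Ghosh, Mishra, and Sen~\cite{CGMS}. They related the known-unknown case to earth mover's distance and gave an $\widetilde O(n)$ upper bound. An explicit bound of $O(n\log n/\epsilon^2)$, where $\epsilon=\epsilon_2-\epsilon_1$, follows from Hoeffding's inequality: a sample of that many entries estimates the cost of all $n!$ bijections at once.

As far as we know, the only quantum lower bound in print for the tolerant known-unknown problem is the $\Omega(n^{1/3})$ inherited from~\cite{CFMW}. The lower bounds for distance estimation and image size testing~\cite{BKT,KMSS} suggest raising it to about $\sqrt n$. By the algorithm of~\cite{BHH}, a reduction from $L_1$-distance estimation on $n$ elements cannot give more. We prove a bound that is almost linear.

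\begin{theorem}\label{thm:main}
There are constants $C,\epsilon_0>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon\in(0,\epsilon_0]$. There are an $n$-vertex graph $H$ and a threshold $\epsilon_1$ such that every quantum $(\epsilon_1,\epsilon_1+\epsilon)$-tester for isomorphism to the known graph $H$ makes
$$
\Omega\big(n^{1-C\epsilon^{2/5}}\big)
$$
queries. The implied constant is absolute. In particular, the bound is $\Omega(n)$ if $\epsilon\le(\log n)^{-5/2}$.
\end{theorem}

Thus no quantum algorithm estimates $d(G,H)$ within $\pm\epsilon$ using $f(\epsilon)\cdot n^{0.99}$ queries, whatever the function $f$. For $\epsilon=(\log n)^{-5/2}$, the quantum and classical complexities of the known-unknown problem are both $\widetilde\Theta(n)$. The lower bound carries over to the unknown-unknown case. For fixed $\epsilon$, the threshold $\epsilon_1$ is also a fixed constant along an infinite sequence of $n$.

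\subsubsection{Outline of the Proof}

Classical isomorphism testers try many partial alignments of the two graphs, and use the same sample for all of them. Quantum subroutines such as search and counting typically have to be aimed at one alignment. In our instances the distance is easy to estimate once the right alignment is given, and the difficulty is in finding it.

We prove Theorem~\ref{thm:main} in three parts. In Section~\ref{sec:parity}, a random linear map $A$ partitions $\F_2^m$ into blocks of size $b$. We show that a random string with a prescribed parity on every block is hard to tell from a uniform string. In Section~\ref{sec:graphs} we build graphs for which some optimal vertex bijection acts as a linear map on one vertex class. In Section~\ref{sec:known} we choose the known graph so that the cost of the map $A$ measures how unbalanced the string is on the blocks of $A$. Even parity makes a block slightly more balanced on average, which gives the gap.

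The first part builds on Belovs and Rosmanis~\cite{BR}, who proved an $\Omega(n^{1/3})$ bound for testing hidden parity constraints on triples. Their analysis uses the fact that characters involving less than half of each block remain orthonormal. We apply this fact to larger blocks, in a hybrid argument in the style of~\cite{BBBV,Zha}. Parities of hidden blocks also appear in the hidden hypermatching problem of Verbin and Yu~\cite{VY}. The main new ingredient is the encoding of these parities in the distance to one fixed dense graph.

\subsection{Subgraph Testing}

The two thresholds in Theorem~\ref{thm:main} are close to each other. The same hardness appears in an ordinary testing problem if we replace isomorphism by containment. Given a known $n$-vertex graph $H$, an \emph{$\epsilon$-tester for containment in $H$} must accept an $n$-vertex graph $G$ that is isomorphic to a subgraph of $H$, not necessarily induced. It must reject if at least $\epsilon n^2$ entries of $G$ have to be changed to achieve this. By sampling, $O(n\log n/\epsilon)$ classical queries suffice.

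\begin{theorem}\label{thm:sub}
For every $\delta>0$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, there is an $n$-vertex graph $H$ for which every quantum $\epsilon$-tester for containment in $H$ makes $\Omega_\delta(n^{1-\delta})$ queries.
\end{theorem}

\subsection{Testing with Limited Tolerance}

If the lower threshold is much smaller than the upper one, then one set of quantum queries does serve all alignments. The next theorem combines the vertex labels of Fischer and Matsliah~\cite{FM} with the estimation method of~\cite{BHH}.

\begin{theorem}\label{thm:upper}
There is a constant $c>0$ such that, for every $\epsilon\in(0,1]$, the known-unknown case has a quantum $(c\epsilon^2/\log n,\ \epsilon)$-tester that makes $\sqrt n\cdot\poly(\log n,1/\epsilon)$ queries.
\end{theorem}

\section{Preliminaries}

For graphs $G,H$ on $[n]$ we write
$$
\Delta(G,H)=\min_\pi|\pi(E(G))\,\triangle\,E(H)|,\qquad
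\Delta_\subseteq(G,H)=\min_\pi|\pi(E(G))\setminus E(H)|,
$$
where $\pi$ ranges over all vertex bijections. Then $d(G,H)=2\Delta(G,H)/n^2$, and the distance from containment is $2\Delta_\subseteq(G,H)/n^2$. Counting edges gives
\begin{equation}\label{eq:onesided}
2\Delta_\subseteq(G,H)=\Delta(G,H)+|E(G)|-|E(H)|.
\end{equation}

Throughout, $V=\F_2^m$ and $N=2^m$. We write $\ip{x}{y}\in\F_2$ for the standard inner product, and $\GL$ for the set of invertible linear maps on $V$. Note that $|\GL|\le 2^{m^2}$.

\subsection{Linearity Testing}

We use the soundness of the test of Blum, Luby, and Rubinfeld; see also~\cite[Chapter 2]{Gol}.

\begin{theorem}[\cite{BLR}]\label{thm:blr}
Let $\tau:V\to V$ and $\rho=\Pr_{y,y'}[\tau(y)+\tau(y')\ne\tau(y+y')]$. If $\rho<1/6$, then some linear map differs from $\tau$ on at most $2\rho N$ points.
\end{theorem}

\subsection{Quantum Queries and Approximate Counting}\label{sec:queries}

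With the answer qubit in the Hadamard basis, a query to a string $a\in\{0,1\}^V$ has the form
$$
O_a=P_\bot+\sum_{x\in V}(-1)^{a(x)}P_x,
$$
where $P_\bot$ and the $P_x$ are mutually orthogonal projectors that sum to the identity. A $T$-query algorithm alternates $T$ queries with fixed unitaries and then measures. Suppose that each adjacency entry of a graph $G_a$ is a constant, a bit of $a$, or a negated bit of $a$. Then a query to $G_a$ is an operator of this form times a fixed unitary, so it costs one query to $a$.

\begin{theorem}[\cite{BHMT}]\label{thm:count}
Given oracle access to a function $[n]\to\{0,1\}$ with $t\ge1$ ones, and given $\theta,\zeta\in(0,1/2)$, a quantum algorithm can estimate $t$ within a factor $1\pm\theta$, with failure probability at most $\zeta$, using $O(\sqrt n\log(1/\zeta)/\theta)$ queries.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Hidden Parity Checks}\label{sec:parity}

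\begin{definition}
A \emph{tiling} is a pair $(B,Z)$, where $B\subseteq V$ has even size $b$ and $Z$ is a subspace such that the sets $z+B$, for $z\in Z$, partition $V$. It has \emph{rank} $r$ if every $b/2$ points of $B$ include $r+1$ affinely independent points. For $A\in\GL$, the \emph{$A$-blocks} are the $N/b$ sets $A(z+B)$.
\end{definition}

Fix a tiling and a parity, even or odd. In the \emph{planted} distribution we choose $A\in\GL$ uniformly. We then choose $a\in\{0,1\}^V$ uniformly among the strings that have the given parity on every $A$-block.

\begin{theorem}\label{thm:parity}
Suppose that the tiling has rank $r$, and that the acceptance probabilities of a $T$-query quantum algorithm under the planted and uniform distributions differ by at least $1/4$. Then
$$
T^{r+3}\ge\frac{N^r}{400\cdot2^{b+r}}.
$$
\end{theorem}

Call a set $S\subseteq V$ \emph{$A$-sparse} if it has fewer than $b/2$ points in every $A$-block, and let
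$$
p=\max_{|S|\le T}\ \Pr_A[S\mbox{ is not $A$-sparse}].
$$
The theorem follows at once from the next two lemmas.

\begin{lemma}
$p\le 2^b\,T^{r+1}(2/N)^r$.
\end{lemma}

\begin{proof}
If $S$ is not $A$-sparse, then there are $z\in Z$ and affinely independent $t_0,\dots,t_r\in B$ such that all the points $s_i=A(z+t_i)$ lie in $S$. There are at most $2^b$ choices for the set $\{t_0,\dots,t_r\}$, which we list in a fixed order, and at most $T^{r+1}$ choices for $(s_0,\dots,s_r)$. Each choice requires $A(t_i+t_0)=s_i+s_0$ for $i=1,\dots,r$. The left-hand sides form a uniformly random linearly independent $r$-tuple. So this event has probability at most $\prod_{i=0}^{r-1}(N-2^i)^{-1}\le(2/N)^r$.
\end{proof}

\begin{lemma}
The two acceptance probabilities differ by at most $5T\sqrt p$.
\end{lemma}

\begin{proof}
We may assume $T\ge1$. Let $\chi_S(a)=(-1)^{\sum_{x\in S}a(x)}$. The state after $t$ queries, and the unitary that follows them, can be written as
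$$
\psi_t(a)=\sum_{|S|\le t}\chi_S(a)\,v_{t,S},\qquad\mbox{where }\sum_S\norm{v_{t,S}}^2=1
$$
by Parseval's identity. Let $\phi_t(A,a)$ be the same sum restricted to $A$-sparse sets. For a vector-valued function $\xi$ of $(A,a)$, let $\norm{\xi}_*^2=\Exp\norm{\xi(A,a)}^2$ under the planted distribution.

Fix $A$. If $S\ne S'$ are both $A$-sparse, then $S\triangle S'$ meets some block in a nonempty proper subset. The planted string is independent across blocks and uniform on each proper subset of a block, so $\Exp[\chi_S\chi_{S'}\mid A]=0$. Hence the characters of $A$-sparse sets are orthonormal under the planted distribution conditioned on $A$.

Compare $O_a\phi_t$ with the $A$-sparse part of $O_a\psi_t$. Their difference is $\xi-\xi'$, where
$$
\xi=\sum_{x}\chi_{\{x\}}\sum_{\substack{S\ \mathrm{sparse}\\ S\triangle\{x\}\ \mathrm{not\ sparse}}}\chi_S\,P_xv_{t,S},
\qquad
\xi'=\sum_{x}\ \sum_{\substack{S\ \mathrm{not\ sparse}\\ S\triangle\{x\}\ \mathrm{sparse}}}\chi_{S\triangle\{x\}}\,P_xv_{t,S}.
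$$
Different $x$ give orthogonal vectors, and each inner sum involves only characters of distinct sparse sets. Therefore, for $t<T$,
$$
\norm{\xi}_*^2\le\sum_{x,S}\Pr_A[S\triangle\{x\}\mbox{ is not $A$-sparse}]\cdot\norm{P_xv_{t,S}}^2\le p,
$$
and likewise $\norm{\xi'}_*^2\le p$. Queries and fixed unitaries preserve $\norm{\cdot}_*$, and fixed unitaries commute with taking the sparse part. Since $\phi_0=\psi_0$, induction gives $\norm{\psi_T-\phi_T}_*\le2T\sqrt p$.

Let $\Pi$ be the accepting projector. By orthonormality,
$$
\norm{\Pi\phi_T}_*^2=\sum_S\Pr_A[S\mbox{ is $A$-sparse}]\cdot\norm{\Pi v_{T,S}}^2 .
$$
This is at most $1$, and it is within $p$ of $\sum_S\norm{\Pi v_{T,S}}^2$, the acceptance probability on a uniform string. It is also within $4T\sqrt p$ of $\norm{\Pi\psi_T}_*^2$, the acceptance probability on a planted string. Finally, $p+4T\sqrt p\le5T\sqrt p$.
\end{proof}

\subsection{From Matrices to Graphs}\label{sec:graphs}

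Let $M$ and $K$ be $0/1$ matrices with $N$ rows, and with columns indexed by $V$. A \emph{linear alignment} is a pair $(A,\sigma)$, where $A\in\GL$ and $\sigma$ is a bijection from the rows of $M$ to the rows of $K$. It compares each entry $M(x,y)$ with $K(\sigma(x),A^{\top}y)$. A \emph{mismatch} is a position where these differ. An \emph{excess} is a position where the first is $1$ and the second is $0$.

The gap that we will obtain is much smaller than the distance itself, so we need the following reduction to be exact.

\begin{lemma}\label{lem:reduce}
For every $n\ge1254N$ there is a map $\Gamma$ from such matrices to $n$-vertex graphs with the following properties.
\begin{enumerate}
\item Each adjacency entry of $\Gamma(M)$ is a constant or an entry of $M$.
\item $\Delta(\Gamma(M),\Gamma(K))$ is the least number of mismatches of a linear alignment.
\item $\Delta_\subseteq(\Gamma(M),\Gamma(K))$ is the least number of excesses of a linear alignment.
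\end{enumerate}
\end{lemma}

\begin{proof}
The graph $\Gamma(M)$ has three main vertex classes. The class $Y=V$ holds the columns, the class $R$ holds the $N$ rows, and the edges between them are given by $M$. The class $X$ consists of $36$ \emph{anchors} with label $x$ for each $x\in V$. An anchor with label $x$ is adjacent to $y\in Y$ if and only if $\ip{x}{y}=1$. Together these classes have $u=38N$ vertices.

Let $L=4u$. Add classes $W_1,W_2,W_3$ of sizes $L,2L,5L$, which brings the total to $33u=1254N$. The remaining vertices form a class $I$ of isolated vertices. Join $Y$ completely to $W_1$, join $R$ completely to $W_2$, and join $X\cup W_3$ completely to $W_1\cup W_2$. Make each of $W_2$ and $W_3$ a clique. The first property is clear.

A linear alignment $(A,\sigma)$ gives a vertex bijection whose cost is its number of mismatches: use $A^\top$ on $Y$, use $\sigma$ on $R$, send anchors labeled $x$ to anchors labeled $A^{-1}x$, and fix all other vertices. We show in two steps that no bijection $\pi$ does better.

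\medskip\noindent\emph{Step 1: preserving the classes.}
The degree of a vertex in $I,Y,R,X,W_1,W_2,W_3$ is, respectively,
$$
0,\ L,\ 2L,\ 3L,\ 5L,\ 7L,\ 8L
$$
plus a number in $[-1,u]$, whatever the matrix. Call $v$ \emph{misplaced} if $\pi(v)$ is in a different class. The degrees of such $v$ and $\pi(v)$ differ by at least $L-u-1\ge2u$. So if $k$ vertices are misplaced, then $\pi$ errs on at least $ku$ pairs that contain a misplaced vertex.

Reassign the misplaced vertices so that all classes are preserved. The new bijection errs only on pairs inside $Y\cup R\cup X$, and at most $ku$ of these contain a reassigned vertex. All other pairs are unaffected, so the cost has not increased.

\medskip\noindent\emph{Step 2: making the column map linear.}
Now $\pi$ induces a permutation $\tau$ of $Y=V$. Let $36N^2\eta$ be the number of errors between $X$ and $Y$. Suppose that an anchor labeled $x$ is sent to one labeled $x'$, and that $\ip{x}{y}\ne\ip{x'}{\tau(y)}$ for a fraction $\eta'$ of all $y$. Since $y\mapsto\ip{x}{y}$ is linear,
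$$
\Pr_{y,y'}\big[\ip{x'}{\tau(y)+\tau(y')+\tau(y+y')}=1\big]\le3\eta'.
$$
Average this over all anchors. The label $x'$ is then uniform, so the left-hand side averages to $\rho/2$, with $\rho$ as in Theorem~\ref{thm:blr}. Hence $\rho\le6\eta$.

If $\eta<1/36$, then Theorem~\ref{thm:blr} gives a linear map that differs from $\tau$ on at most $12\eta N<N/2$ points. Its image has more than $N/2$ elements, so it is invertible. If $\eta\ge1/36$, take the identity map. In both cases some invertible map $A^\top$ differs from $\tau$ on at most $36\eta N$ points.

Replace $\tau$ by $A^\top$ and rematch the anchors accordingly. This removes all $36N^2\eta$ errors between $X$ and $Y$. It creates at most $N\cdot36\eta N$ errors between $R$ and $Y$. This proves the second property.

\medskip
The third property follows from~(\ref{eq:onesided}). Indeed, twice the number of excesses is the number of mismatches plus the difference between the numbers of ones in $M$ and $K$. That difference equals $|E(\Gamma(M))|-|E(\Gamma(K))|$.
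\end{proof}

\subsection{The Known Graph}\label{sec:known}

Let $N=2^m$ be the largest power of two with $1254N\le n$, so that $n<2508N$. Let $b=2^k$ satisfy $4\le b\le m$; we choose it at the end. All $o(1)$ terms below are uniform in $b$.

Let $B$ consist of $b$ linearly independent vectors. Choose a linear map $V\to\F_2^k$ that sends $B$ bijectively onto $\F_2^k$, and let $Z$ be its kernel. Then $(B,Z)$ is a tiling of rank $b/2-1$.

We need a Boolean function that correlates equally with the $b$ linear functions given by $B$, and hardly at all with the others. For $f:V\to\F_2$ let $\widehat f(x)=\Exp_y(-1)^{f(y)+\ip{x}{y}}$. Choose the values $f(y)$ independently, with
$$
\Exp(-1)^{f(y)}=\frac1b\sum_{t\in B}(-1)^{\ip{t}{y}},
$$
and put $\gamma=2\sqrt{m/N}$. By Hoeffding's inequality, each $\widehat f(x)$ is within $\gamma$ of its mean except with probability $2e^{-2m}<1/N$. So we can fix an $f$ such that
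\begin{equation}\label{eq:f}
\Big|\widehat f(x)-\frac{\mathbf{1}[x\in B]}{b}\Big|\le\gamma\qquad\mbox{for all }x\in V.
\end{equation}

For each $z\in Z$ and $s\in\F_2$, the known matrix $K$ has $b/2$ copies of the row
$$
y\mapsto s+\ip{z}{y}+f(y),
$$
which we call rows of \emph{type} $(z,s)$. The unknown matrix has its rows indexed by $V$, and is
$$
M_a(x,y)=a(x)+\ip{x}{y}.
$$
Both sums are in $\F_2$. Let $H=\Gamma(K)$ and $G_a=\Gamma(M_a)$.

The distance between these graphs is governed by the \emph{imbalance}
$$
F_A(a)=\sum_{z\in Z}\big|w_z-b/2\big|,
$$
where $w_z$ is the number of ones of $a$ in the block $A(z+B)$. Let $\mu=\Exp|w-b/2|$, where $w$ is the weight of a uniform $b$-bit string.

\begin{lemma}\label{lem:dist}
For every $a$,
$$
\left|\Delta(G_a,H)-\Big(\frac{N^2}{2}-\frac{N^2}{2b}+\frac{N}{2b}\min_{A\in\GL}F_A(a)\Big)\right|\le\gamma N^2 .
$$
\end{lemma}

\begin{lemma}\label{lem:gap}
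There is a number $g\ge1/(3\sqrt b)$, depending only on $b$, such that each of the following holds with probability $1-o(1)$:
\begin{itemize}
\item if $a$ is uniform, then $\min_AF_A(a)\ge(\mu-g/4)N/b$;
\item if $a$ is planted with even parity, then $\min_AF_A(a)\le(\mu-3g/4)N/b$.
\end{itemize}
\end{lemma}

We first derive Theorem~\ref{thm:main} from these lemmas. Let
$$
\Lambda=\frac12-\frac1{2b}+\frac{\mu}{2b^2}.
$$
For large $n$ we have $\gamma\le g/(16b^2)$. So, with probability $1-o(1)$,
$$
\frac{\Delta(G_a,H)}{N^2}\ge\Lambda-\frac{3g}{16b^2}\ \mbox{ for uniform }a,
\qquad
\frac{\Delta(G_a,H)}{N^2}\le\Lambda-\frac{5g}{16b^2}\ \mbox{ for planted }a.
$$
Set $\epsilon_1=\frac{2N^2}{n^2}\big(\Lambda-\frac{5g}{16b^2}\big)$. The two resulting bounds on $d(G_a,H)$ differ by
$$
\frac{2N^2}{n^2}\cdot\frac{g}{8b^2}\ge c_0b^{-5/2},\qquad\mbox{where }c_0=10^{-8}.
$$
Suppose that $\epsilon\le c_0b^{-5/2}$. Then an $(\epsilon_1,\epsilon_1+\epsilon)$-tester with $T$ queries distinguishes planted from uniform strings with advantage $1/3-o(1)\ge1/4$. By Section~\ref{sec:queries} it makes $T$ queries to $a$. Apply Theorem~\ref{thm:parity} with $r=b/2-1$. Since $400\cdot2^{b+r}=200\cdot8^{b/2}\le15^{r+3}$, we get
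$$
T\ge\frac{1}{15}N^{1-6/(b+4)}\ge\frac1{15}N^{1-6/b}.
$$

Finally, let $\epsilon_0=c_0/32$, and let $b$ be the largest power of two that is at most $\min\{m,(c_0/\epsilon)^{2/5}\}$. Then $b\ge4$ and $\epsilon\le c_0b^{-5/2}$. If the minimum is $m$, then $N^{6/b}\le2^{12}$ and $T=\Omega(n)$. Otherwise $6/b\le12(\epsilon/c_0)^{2/5}$. This proves Theorem~\ref{thm:main} with $C=12c_0^{-2/5}$. Note that $\epsilon_1$ depends only on $b$ and $N/n$, so for fixed $\epsilon$ it is the same for all large $n$ of the form $1254\cdot2^m$.

\subsubsection{Proof of Lemma~\ref{lem:dist}}

By Lemma~\ref{lem:reduce}, it suffices to estimate the least number of mismatches for each fixed $A$. Suppose that row $x$ of $M_a$ is matched to a row of type $(z,s)$. Substituting $y'=A^\top y$ shows that the number of mismatches in this row is
$$
\frac N2\Big(1-(-1)^{a(x)+s}\,\widehat f(A^{-1}x+z)\Big).
$$
Define the \emph{score} of this pair to be $(-1)^{a(x)+s}$ if $x\in A(z+B)$, and $0$ otherwise. By~(\ref{eq:f}), if a row bijection has total score $\Sigma$, then its number of mismatches is within $\gamma N^2/2$ of $N^2/2-N\Sigma/(2b)$.

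The block $A(z+B)$ contributes at most
$$
\min\{w_z,b/2\}+\min\{b-w_z,b/2\}=b-|w_z-b/2|
$$
pairs of score $1$. Hence $\Sigma\le N-F_A(a)$.

Conversely, form this many pairs of score $1$ in every block. For each $z$, this leaves $|w_z-b/2|\le b/2$ rows of $M_a$ in the block, and equally many rows of $K$ of types $(z,\cdot)$. List the leftover rows of both matrices in the same order of $z$, and match the two lists with a cyclic shift by $b/2$. If the lists have length at least $b$, then every new pair involves two different values of $z$ and has score $0$. Otherwise the new pairs have total score at least $-b$.

So the best total score lies between $N-F_A(a)-b$ and $N-F_A(a)$. The overall error is at most $\gamma N^2/2+N/2\le\gamma N^2$. \hfill\rule{2mm}{2mm}

\subsubsection{Proof of Lemma~\ref{lem:gap}}

Let $\varphi(w)=|w-b/2|$. A uniform even-weight string has density $1+(-1)^w$ with respect to a uniform string. So its mean value of $\varphi$ is $\mu-g$, where $g=-\Exp[(-1)^w\varphi(w)]$. Applying Pascal's rule twice gives
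$$
\sum_w(-1)^w\binom bw\varphi(w)=\sum_w(-1)^w\binom{b-2}{w}\big(\varphi(w)-2\varphi(w+1)+\varphi(w+2)\big).
$$
The second difference is $2$ at $w=b/2-1$, which is odd, and is $0$ elsewhere. Using $\binom{2j}{j}\ge4^j/(2\sqrt j)$ for $j\ge1$, we get
$$
g=2^{1-b}\binom{b-2}{b/2-1}\ge\frac{1}{4\sqrt{b/2}}\ge\frac1{3\sqrt b}.
$$

Fix $A$, and let $a$ be either uniform or planted with this $A$. In both cases $F_A(a)$ is a sum of $N/b$ independent variables in $[0,b/2]$. By Hoeffding's inequality, it deviates from its mean by more than $gN/(4b)$ with probability at most
$$
2\exp\Big(-\frac{g^2N}{2b^3}\Big)\le2\exp\Big(-\frac{N}{18m^4}\Big).
$$
For uniform $a$ the mean is $\mu N/b$, and we take a union bound over the at most $2^{m^2}$ maps $A$. For planted $a$ we use only the planted map, for which the mean is $(\mu-g)N/b$. \hfill\rule{2mm}{2mm}

\section{Proof of Theorem~\ref{thm:sub}}

Choose a constant $k\ge2$ with $3/(k+2)\le\delta$, and let $b=2^k$. Define $N$ as in Section~\ref{sec:known}. This time let $B$ be a $k$-dimensional subspace and let $Z$ be a complement of it. Any $b/2$ points have an affine span of dimension at least $k-1$, so $(B,Z)$ is a tiling of rank $k-1$.

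For each $z\in Z$, the known matrix $K$ has one all-zero row and $b-1$ copies of the row $K_z$ defined by
$$
K_z(y)=1\quad\Longleftrightarrow\quad\ip{z+t}{y}=1\mbox{ for some }t\in B.
$$
The unknown matrix is now $M_a(x,y)=a(x)\cdot\ip{x}{y}$. As before, $H=\Gamma(K)$ and $G_a=\Gamma(M_a)$.

\begin{lemma}
If $a$ is planted with odd parity, then $\Delta_\subseteq(G_a,H)=0$.
\end{lemma}

\begin{proof}
Use the planted map $A$. Since $b$ is even, every block contains a point where $a$ is $0$. Match its row to a zero row of $K$. Match the other $b-1$ rows of the block $A(z+B)$ to the copies of $K_z$. If $x=A(z+t)$ and $\ip{x}{y}=1$, then $\ip{z+t}{A^\top y}=1$, and so $K_z(A^\top y)=1$. There are no excesses, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{lemma}
If $a$ is uniform, then with probability $1-o(1)$ we have $\Delta_\subseteq(G_a,H)\ge2^{-b}N^2/(16b^2)$.
\end{lemma}

\begin{proof}
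Call a block \emph{full} if $a$ is $1$ on all of it. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $A\in\GL$ has at least $2^{-b}N/(4b)$ full blocks other than $A(B)$.

Fix a linear alignment $(A,\sigma)$ and such a block $A(z+B)$. There are only $b-1$ rows $K_z$, so some $x$ in the block is matched to a zero row or to a row $K_{z'}$ with $z'\ne z$. In the first case there are $N/2$ excesses, because $x\ne0$.

In the second case, $A^{-1}x$ lies outside the subspace $U=B\cup(z'+B)$. The row $K_{z'}$ vanishes on $U^\perp$, which has at least $N/(2b)$ elements. Half of the $y'\in U^\perp$ satisfy $\ip{A^{-1}x}{y'}=1$, and each of them gives an excess at the column $y$ with $A^\top y=y'$.

So every such block contributes at least $N/(4b)$ excesses, and Lemma~\ref{lem:reduce} gives the claim.
\end{proof}

Let $\epsilon=c_02^{-b}/b^2$, with $c_0=10^{-8}$ as before. By the two lemmas and $n<2508N$, an $\epsilon$-tester for containment in $H$ distinguishes planted from uniform strings with advantage $1/3-o(1)$. Theorem~\ref{thm:parity} with $r=k-1$ shows that it makes $\Omega_k(N^{1-3/(k+2)})=\Omega_\delta(n^{1-\delta})$ queries.

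\section{Proof of Theorem~\ref{thm:upper}}

We may assume that $n$ is large. Let $\theta=\epsilon/10$ and $k=\lceil3\ln n/\theta\rceil$. The tester picks independent uniform vertices $c_1,\dots,c_k$ of $G$. The \emph{label} of a vertex $u$ is $\ell(u)=(G(u,c_1),\dots,G(u,c_k))$, and $p$ denotes the distribution of the label of a uniform vertex.

Every tuple $D\in[n]^k$ of vertices of $H$ similarly defines labels $\ell_D$ and a distribution $q_D$. Call $D$ \emph{separating} if any two vertices of $H$ with equal labels have rows that differ in at most $\theta n$ places. This can be checked without queries.

For a vertex $u$ of $G$, let $u^*$ be a uniformly random vertex of $H$ with $\ell_D(u^*)=\ell(u)$, or the vertex $1$ if there is none. With $u,v$ uniform and all choices independent, define
$$
\alpha_D=\tfrac12\norm{p-q_D}_1,\qquad
\beta_D=\Pr[G(u,v)\ne H(u^*,v^*)],\qquad
s_D=2\alpha_D+\beta_D .
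$$
The tester estimates every $s_D$ within $2\theta$. It accepts if and only if some separating $D$ has an estimate of at most $5\theta$.

\begin{lemma}\label{lem:estimate}
With $\sqrt n\cdot\poly(\log n,1/\epsilon)$ quantum queries, all $s_D$ can be estimated within $2\theta$ simultaneously, with probability at least $0.98$.
\end{lemma}

\begin{proof}
The number $s_D$ is the expectation over $(u,v)$ of
$$
2\max\Big\{0,\,1-\frac{q_D(\ell(u))}{p(\ell(u))}\Big\}+\Pr_{u^*,v^*}[G(u,v)\ne H(u^*,v^*)]\ \in[0,3].
$$
Sample $J=O(k\log n/\theta^2)$ pairs $(u,v)$. With probability $0.99$, all $n^k$ empirical means are within $\theta$ of their expectations.

For each pair, read $\ell(u)$, $\ell(v)$ and $G(u,v)$. The only remaining unknown is $p(\ell(u))$, which is at least $1/n$ and does not depend on $D$. Estimate it within a factor $1\pm\theta/4$ by Theorem~\ref{thm:count}, with failure probability $1/(100J)$. This changes the displayed quantity by at most $\theta/2$. Comparing a label with $\ell(u)$ takes $O(k)$ queries, so the total is $O(Jk\sqrt n\log J/\theta)$ queries.
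\end{proof}

For a bijection $\pi$, let $e(\pi)=\Pr_{u,v}[G(u,v)\ne H(\pi u,\pi v)]$ and $\lambda_D(\pi)=\Pr_u[\ell_D(\pi u)\ne\ell(u)]$. Then $\min_\pi e(\pi)=d(G,H)$ and $\min_\pi\lambda_D(\pi)=\alpha_D$.

\begin{lemma}\label{lem:labels}
If $D$ is separating, then $|e(\pi)-\beta_D|\le2\lambda_D(\pi)+2\theta$ for every $\pi$.
\end{lemma}

\begin{proof}
Let $u'$ be uniform among the vertices of $H$ that have the same label as $\pi u$, and define $v'$ likewise. We can couple $(u',v')$ with $(u^*,v^*)$ so that they agree except with probability $2\lambda_D(\pi)$. The vertex $\pi v$ is uniform and independent of $(\pi u,u')$, so $H(\pi u,\pi v)\ne H(u',\pi v)$ with probability at most $\theta$. The vertex $u'$ is uniform and independent of $(\pi v,v')$, so $H(u',\pi v)\ne H(u',v')$ with probability at most $\theta$.
\end{proof}

If $d(G,H)\ge\epsilon$, apply Lemma~\ref{lem:labels} to a bijection that minimizes $\lambda_D$. This gives $s_D\ge\epsilon-2\theta=8\theta$ for every separating $D$, so the tester rejects with probability at least $0.98$.

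Now suppose that $d=d(G,H)\le\theta/(41k)$, which holds if $d\le c\epsilon^2/\log n$ for a small enough constant $c$. Let $\pi$ minimize $e$, and let $D=(\pi c_1,\dots,\pi c_k)$. This tuple is uniform, so it is separating except with probability $n^2(1-\theta)^k\le1/n$. Also $\Exp[\lambda_D(\pi)]\le kd$, so with probability at least $0.9$ we have $\alpha_D\le\lambda_D(\pi)\le10kd$. When both events hold, Lemma~\ref{lem:labels} gives $s_D\le41kd+2\theta\le3\theta$. By Lemma~\ref{lem:estimate}, the tester accepts with probability at least $0.88-1/n>2/3$.

\section{Summary and Open Problems}

We compared several ways of testing an unknown dense graph against a known one. Exact isomorphism takes about $n^{1/3}$ quantum queries~\cite{CFMW}, and a lower threshold of order $\epsilon^2/\log n$ can be tolerated with about $\sqrt n$ queries. For estimating the distance within $\epsilon$, and for testing containment, the optimal exponent of $n$ tends to $1$ as $\epsilon$ tends to $0$. Classical sampling achieves exponent $1$ for both.

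Three questions remain. First, our bounds do not exclude a quantum algorithm with $n^{1-c(\epsilon)}$ queries for each fixed $\epsilon$, where $c(\epsilon)>0$ tends to $0$ with $\epsilon$. Does one exist? Second, the ratio $\epsilon_2/\epsilon_1$ is close to $1$ in our hard instances and at least logarithmic in Theorem~\ref{thm:upper}. What is the complexity for a ratio such as $2$? Third, our lower bounds say nothing about non-tolerant isomorphism testing in the unknown-unknown case. It would be very interesting to know whether that problem also needs $n^{1-o(1)}$ quantum queries.

\end{document}
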